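\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemmaA}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\pspace}{\mathcal{P}}
\newcommand{\bmu}{{\boldsymbol{\mu}}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\AWD}{\mathrm{AWD}}
\newcommand{\Lat}{\mathcal{L}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The exact approximation error of POD-CNF:\\ bounded scale activations, singular laws, depth and size}
\author{Claude}
\date{Autonomous unpublished manuscript}
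\maketitle

\begin{abstract}
POD-CNF is a generative reduced order model for parametrized stochastic PDEs, in which a conditional normalizing flow samples the coefficients of a proper orthogonal decomposition. Its approximation theorem, due to Violante, Franco and Manzoni, requires absolutely continuous reduced laws and a scale activation that is unbounded below, and it does not bound the size of the flow. We determine the best error of the method exactly, for every continuous activation, every depth $K\ge4$ and every family of laws with finite moments. If the activation has infimum $-a$, the attainable reduced laws are those majorized by a Gaussian of variance $e^{-aK}$. With $n$ modes, the best mean-square Wasserstein error is the POD tail plus the mean-square distance to this set, and the second term is at most $ne^{-aK}$. For reduced laws of intrinsic dimension $d$, we show that latent accuracy $\eps$ takes $\frac2a[(1-\frac dn)\log\frac1\eps+\frac12\log n]$ layers, up to an additive constant independent of $n$. If the laws are also $\alpha$-H\"older in $p$ parameters, then $O(n\eps^{-d-p/\alpha})$ weights suffice at nearly this depth. The exponent is optimal for polynomially bounded weights.
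\end{abstract}

\section{Introduction}

Tasks that call for many solutions of a partial differential equation (PDE), such as uncertainty quantification, are usually made affordable by a reduced order model. When some inputs of the equation are hidden, the discrete solution $\bu_\bmu\in\R^{N_h}$ is still random once the observable parameter $\bmu$ has been fixed, and the reduced model must reproduce a probability law. The POD-CNF method of Violante, Franco and Manzoni \cite{vfm} does this with a surrogate $\bV\phi(\bmu,\bz)$. The columns of $\bV$ are the first $n$ modes of the Proper Orthogonal Decomposition (POD), $\bz$ is a standard Gaussian vector, and $\phi$ is a Conditional Normalizing Flow (CNF) built from affine coupling layers \cite{dinh}.

The main theorem of \cite{vfm} states that, for each $\eps>0$, some flow satisfies
\begin{equation}\label{eq:source}
\int_\pspace\W_1(\bu_\bmu,\bV\phi(\bmu,\bz))\,\xi(\bmu)d\bmu\le\Big[\sum_{j>n}\lambda_j\Big]^{1/2}+\eps,
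\end{equation}
where $\W_1$ is the Wasserstein distance, $\xi$ is the parameter density and the $\lambda_j$ are the POD eigenvalues. It assumes that the solutions are uniformly bounded, that their law is continuous in $\bmu$, that $\bV^\top\bu_\bmu$ has a density, and that the terminal activation of the scale networks is unbounded below. The last two assumptions are at odds with how the method is used. There is no density when the solution is a Lipschitz function of fewer than $n$ hidden variables, and the activation is commonly bounded for the sake of stability. The experiments in \cite{vfm} have $n=20$, one or two hidden variables, and the activation $\tanh$.

The literature on flows does not settle what happens in this regime. The bound \eqref{eq:source} rests on the three-layer construction of Koehler, Mehta and Risteski \cite{koehler}, whose scale factors tend to zero with $\eps$. Other universality theorems let the depth grow and insert linear layers \cite{ishikawa,draxler}, or pad the data with extra coordinates \cite{lee}. The recent results in \cite{alvarez,geshkovski} concern neural ODEs, and the rates in terms of intrinsic dimension in \cite{yang} concern generators that need not be invertible. Closest to our viewpoint are two studies of volume as an obstruction. Verine et al.\ \cite{verine} derive lower bounds in total variation from Lipschitz and Jacobian bounds. Draxler et al.\ \cite{draxler} sort grid cells by density to find the best relative entropy of a flow with constant Jacobian determinant. To our knowledge, the Wasserstein closure of coupling flows with a given depth and a bounded activation has not been identified, even without a parameter.

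\subsection{Our contribution}

We identify this closure and obtain three improvements of \eqref{eq:source}.
\begin{itemize}
\item \emph{An exact formula.} Theorem~\ref{thm:exact} and Corollary~\ref{cor:pod} give the infimum of the error in every Wasserstein distance of finite order. They allow any continuous activation and assume only finite moments. For continuous families the optimum is approached uniformly in $\bmu$, with a depth that does not depend on the number of parameters.
\item \emph{The optimal depth.} Theorem~\ref{thm:depth} and Corollary~\ref{cor:depth} determine, up to an additive constant, the number of layers needed for $d$-dimensional reduced laws.
\item \emph{The optimal size exponent.} Theorem~\ref{thm:size} bounds the number of weights linearly in $n$, with an exponent governed by the number of hidden and observable variables. A lower bound matches the exponent.
\end{itemize}

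Several ingredients are borrowed. Storing one block of coordinates in the digits of the other is an idea of \cite{koehler}. Permutations of small cubes are a classical model for measure-preserving maps \cite{brenier}, and are used for flows in \cite{draxler,geshkovski}. The relation between majorization and mixtures of rearrangements is classical as well \cite{hlp,ryff}. The size estimate uses Walker's alias decomposition \cite{walker}, and its converse is a counting argument of a standard kind, as in \cite{petersen}.

Section~\ref{sec:setting} fixes the notation, Section~\ref{sec:results} states the results and Section~\ref{sec:conclusions} lists what remains open. All proofs are in the appendices.

\section{Problem formulation}\label{sec:setting}

Let $\pspace\subset\R^p$ be compact, with a probability density $\xi$. Fix $r\in[1,\infty)$ and let $\W_r$ be the Wasserstein distance of order $r$ for the Euclidean norm. We apply it to random vectors and to laws alike. Our standing assumptions are that the law of $\bu_\bmu$ is a Borel function of $\bmu$, and that $\bmu\mapsto\E\|\bu_\bmu\|^r$ is finite and $\xi$-integrable.

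Let $\bV\in\R^{N_h\times n}$ have orthonormal columns, with $n=2m$ even, and let $P_\bmu$ be the law of $\bV^\top\bu_\bmu$. When $r=2$, we call $\bV$ the \emph{POD matrix} if its columns are leading eigenvectors of $\mathbf C=\int_\pspace\E[\bu_\bmu\bu_\bmu^\top]\xi(\bmu)d\bmu$. The eigenvalues of $\mathbf C$ are $\lambda_1\ge\lambda_2\ge\cdots$. With $\bz\sim\mathcal N(0,\mathbf I_n)$, the total and latent errors of a map $\phi$ are
\[
\AWD_r(\phi)=\Big[\int_\pspace\W_r^r(\bu_\bmu,\bV\phi(\bmu,\bz))\,\xi(\bmu)d\bmu\Big]^{1/r},\qquad
\Lat_r(\phi)=\Big[\int_\pspace\W_r^r(P_\bmu,\phi(\bmu,\bz))\,\xi(\bmu)d\bmu\Big]^{1/r}.
\]

We write $|E|$ for Lebesgue measure, $B(v,t)$ for closed balls and $\#$ for push-forwards. We use the following standard facts \cite{villani}. The laws with finite $r$th moment form a separable space under $\W_r$, in which finitely supported laws are dense. For every probability vector $w$,
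\begin{equation}\label{eq:convex}
\W_r^r\Big(\sum_iw_iP_i,\sum_iw_iQ_i\Big)\le\sum_iw_i\W_r^r(P_i,Q_i).
\end{equation}

\subsection{Conditional coupling flows}

The architecture is that of \cite{vfm}. Write points of $\R^n$ as $(x,y)\in\R^m\times\R^m$. For odd $k$ let
\[
T_{\bmu,k}(x,y)=\big(x\odot\exp(s_k(y,\bmu))+t_k(y,\bmu),\;y\big),
\]
and for even $k$ exchange the roles of $x$ and $y$. The \emph{conditioner} $t_k$ is a ReLU network. The conditioner $s_k$ is a ReLU network followed, in each component, by a fixed continuous function $\rho:\R\to\R$. Biases count as weights. Let $\F_K$ be the set of all flows $\phi(\bmu,\cdot)=T_{\bmu,K}\circ\dots\circ T_{\bmu,1}$, and put
\[
a=-\inf\rho\in(-\infty,+\infty],\qquad \sigma=e^{-aK/2}\in[0,\infty).
\]
The theorem of \cite{vfm} concerns $a=\infty$, while $\tanh$ has $a=1$.

\section{Approximation theory of POD-CNF}\label{sec:results}

\subsection{The exact error}\label{sec:exact}

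\paragraph{Gaussian majorization: idea and motivation.}
If the scale factors are bounded below, a flow cannot compress volume arbitrarily, so it cannot give much mass to a small set. For $\sigma>0$, let $G_\sigma(v)$ be the mass that $\mathcal N(0,\sigma^2\mathbf I_n)$ gives to the centered ball of volume $v$. No other set of volume $v$ receives more. The probability measures \emph{majorized} by this Gaussian form the set
\[
\M_\sigma=\{Q:\ Q(E)\le G_\sigma(|E|)\text{ for every Borel set }E\subset\R^n\}.
\]
Let $\M_0$ consist of all probability measures on $\R^n$, and let $\M_\sigma^r$ be the elements of $\M_\sigma$ with finite $r$th moment. The set $\M_\sigma$ is stable under mixtures and volume-preserving affine maps. In particular, it contains $P*\mathcal N(0,\sigma^2\mathbf I_n)$ for every $P$.

\begin{lemma}\label{lem:volume}
For all $K\ge1$, $\phi\in\F_K$ and $\bmu\in\pspace$, the law of $\phi(\bmu,\bz)$ belongs to $\M_\sigma$.
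\end{lemma}
\begin{proof}See Appendix~\ref{app:exact}.\end{proof}

At the parameter $\bmu$, the error of every flow is therefore at least
\[
e_r(\bmu)=\inf_{Q\in\M_\sigma^r}\W_r(\bu_\bmu,\bV\#Q).
\]
Our main theorem says that there is no other obstruction.

\begin{theorem}\label{thm:exact}
Let $K\ge4$, or let $a=\infty$ and $K\ge2$. Then
\begin{equation}\label{eq:exact}
\inf_{\phi\in\F_K}\AWD_r(\phi)^r=\int_\pspace e_r(\bmu)^r\,\xi(\bmu)d\bmu.
\end{equation}
If the law of $\bu_\bmu$ is $\W_r$-continuous in $\bmu$, then for each $\eps>0$ there is $\phi\in\F_K$ with
\[
e_r(\bmu)\le\W_r(\bu_\bmu,\bV\phi(\bmu,\bz))\le e_r(\bmu)+\eps\qquad\text{for all }\bmu\in\pspace.
\]
In both statements it suffices to use constant $s_k$, and $t_k$ with two hidden layers.
\end{theorem}
\begin{proof}See Appendix~\ref{app:exact}.\end{proof}

For $r=2$ the contributions of the basis and of the flow separate exactly. Put $\dist_2(P,\M_\sigma)=\inf_{Q\in\M^2_\sigma}\W_2(P,Q)$.

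\begin{corollary}\label{cor:pod}
Let $r=2$, let $\bV$ be the POD matrix, and let $K$ be as in Theorem~\ref{thm:exact}. Then $\AWD_2(\phi)^2=\sum_{j>n}\lambda_j+\Lat_2(\phi)^2$ for every flow, and
\begin{equation}\label{eq:pod}
\inf_{\phi\in\F_K}\AWD_2(\phi)^2=\sum_{j>n}\lambda_j+\int_\pspace\dist_2(P_\bmu,\M_\sigma)^2\,\xi(\bmu)d\bmu\le\sum_{j>n}\lambda_j+ne^{-aK}.
\end{equation}
The inequality is an equality when all $P_\bmu$ are Dirac masses. For any other $\bV$, such as a basis computed from snapshots, the same holds with $\sum_{j>n}\lambda_j$ replaced by the mean-square projection error.
\end{corollary}
\begin{proof}See Appendix~\ref{app:exact}.\end{proof}

Since $\AWD_1\le\AWD_2$, the case $a=\infty$ gives \eqref{eq:source} without boundedness, continuity or densities. The architectures selected in \cite{vfm} have $a=1$, $n=20$ and $K=24$ or $16$. For them $\sqrt n\,\sigma$ is below $2.8\cdot10^{-5}$ and $1.6\cdot10^{-3}$, respectively. With sufficiently wide conditioners, this is the most that the choice of $\tanh$ can add to the error.

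\begin{remark}\label{rem:layers}
If layer $k$ has its own activation, with infimum $-a_k$, the same proof applies with $\sigma=\exp(-\frac12\sum_ka_k)$; for $K<4$ we then ask that all $a_k=\infty$.

Some restriction on $K$ is needed. One layer leaves the law of $y$ unchanged. With two layers and $a<\infty$, the output $x$ has density at most $(e^a/\sqrt{2\pi})^m$, and this bound passes to weak limits. For small $t$ it fails for $\mathcal N(0,\sigma^2\diag(t\mathbf I_m,t^{-1}\mathbf I_m))\in\M_\sigma$.
\end{remark}

\subsection{Depth and size}\label{sec:quant}

\paragraph{Intrinsic dimension: idea and motivation.}
Dirac masses are the worst case in \eqref{eq:pod}. A law spread along a surface is easier, because a thin neighborhood of the surface has room for the Gaussian. For $A\ge1$ and $0\le d\le n-1$, consider two conditions on a law $P$ on $\R^n$:
\begin{itemize}
\item[$(F_d)$] $P(B(v,t))\le At^d$ for all $v\in\R^n$ and $t>0$;
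\item[$(C_d)$] for every $t\in(0,1]$, the support of $P$ is covered by at most $At^{-d}$ balls of radius $t$.
\end{itemize}
Condition $(F_0)$ always holds. Suppose that $\bu_\bmu=U(\bmu,\theta)$, where the hidden variable $\theta\in[0,1]^d$ has a law independent of $\bmu$ and $U$ is uniformly Lipschitz in $\theta$. Then the $P_\bmu$ satisfy $(C_d)$ with $A$ independent of $n$. They also satisfy $(F_d)$, for some $A$, if $\theta$ has a bounded density and the maps $\bV^\top U(\bmu,\cdot)$ are uniformly bi-Lipschitz.

\begin{theorem}\label{thm:depth}
Let $\sigma>0$ and $\kappa=n/(n-d)$, and let $P$ have a finite second moment.
\begin{itemize}
\item[(i)] If $P$ satisfies $(F_d)$, then $\dist_2(P,\M_\sigma)\le(A^{1/n}\sqrt{3n}\,\sigma)^\kappa$.
\item[(ii)] If $P$ satisfies $(C_d)$, then $\W_1(P,Q)\ge\frac12\min\{1,(\frac14A^{-1/n}\sqrt n\,\sigma)^\kappa\}$ for all $Q\in\M_\sigma$.
\end{itemize}
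\end{theorem}
\begin{proof}See Appendix~\ref{app:quant}.\end{proof}

From now on let $0<a<\infty$. Under both conditions, the best latent error is of exact order $\exp(-\frac{aKn}{2(n-d)})$ as $K\to\infty$. To express this as a number of layers, put
\[
K_d(\eps)=\frac2a\Big[\Big(1-\frac dn\Big)\log\frac1\eps+\frac12\log n\Big],\qquad 0<\eps<\tfrac12.
\]

\begin{corollary}\label{cor:depth}
If all $P_\bmu$ satisfy $(F_d)$ and $K\ge\max\{4,K_d(\eps)+\frac2a\log(2A^{1/n})\}$, then some $\phi\in\F_K$ has $\Lat_2(\phi)\le\eps$; here $r=2$. If all $P_\bmu$ satisfy $(C_d)$ and some $\phi\in\F_K$ has $\Lat_1(\phi)\le\eps$, then $K\ge K_d(\eps)-\frac2a\log(8A^{1/n})$.
\end{corollary}
\begin{proof}See Appendix~\ref{app:quant}.\end{proof}

\paragraph{Number of weights.}
So far the widths were unrestricted. To bound them, take $\rho=a\tanh$, $\pspace=[0,1]^p$ and $\xi\le A$. For $\alpha\in(0,1]$ and $0\le d_0\le d\le n-1$, we assume:
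\begin{itemize}
\item[(H)] each $P_\bmu$ is supported in $B(0,A)$ and satisfies $(F_{d_0})$ and $(C_d)$, and $\W_2(P_\bmu,P_{\bmu'})\le A\|\bmu-\bmu'\|^\alpha$.
\end{itemize}
If the map $U$ above is also bounded and uniformly $\alpha$-H\"older in $\bmu$, then (H) holds with $d_0=0$ and $A$ independent of $n$.

\begin{theorem}\label{thm:size}
(i) There is $C=C(a,A,d,p,\alpha)$, independent of $n$ and $N_h$, with the following property. Assume \textup{(H)}, let $0<\eps<\frac12$, and let
\[
K\ge K_{d_0}(\eps)+\tfrac1a\log\log(n/\eps)+C.
\]
Then some $\phi\in\F_K$ has $\Lat_2(\phi)\le\eps$ and at most $Cn(\eps^{-d-p/\alpha}+K)$ nonzero weights. Its weights are bounded by $(n/\eps)^C$, and its conditioners have two hidden layers. For the POD matrix, $\AWD_2(\phi)^2\le\sum_{j>n}\lambda_j+\eps^2$.

(ii) Let $d_0=d\ge1$ be an integer, $N_h=n$, $\xi\equiv1$ and $\beta\ge1$, and let $A$ be large enough in terms of $d$. There is $c=c(a,n,d,p,\alpha,\beta)>0$ such that, for every sufficiently small $\eps$, some family satisfying \textup{(H)} has the following property. Let $\bV$ be any orthogonal matrix. Let $\phi$ have at most $\beta\log(1/\eps)$ coupling layers, at most $\beta$ hidden layers per conditioner, and weights bounded by $\eps^{-\beta}$. If $\AWD_1(\phi)\le\eps$, then $\phi$ has at least $c\,\eps^{-d-p/\alpha}/\log^3(1/\eps)$ nonzero weights.
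\end{theorem}
\begin{proof}See Appendix~\ref{app:quant}.\end{proof}

\section{Conclusions}\label{sec:conclusions}

From four layers on, the activation and the depth affect the best error of POD-CNF only through the number $e^{-aK/2}$. The error caused by a bounded activation decays exponentially with the depth, at a rate set by the intrinsic dimension of the reduced laws. Under (H), adding POD modes increases the size of the flow only linearly, apart from the growth of $K$. The analysis has three limitations:
\begin{itemize}
\item for $K=3$ and $a<\infty$ we prove only the lower bound in \eqref{eq:exact};
\item Theorem~\ref{thm:size} leaves an additive $\log\log$ gap in depth and a logarithmic factor in size;
\item the conditioners we construct have large Lipschitz constants, and we do not claim that likelihood training finds them.
\end{itemize}

\appendix

\section{Proofs of Section~\ref{sec:exact}}\label{app:exact}

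\begin{proof}[Proof of Lemma~\ref{lem:volume}]
We may assume $a<\infty$. Each layer is a homeomorphism and, by Fubini's theorem, multiplies the volume of every Borel set by at least $e^{-am}$. The preimage of $E$ under $\phi(\bmu,\cdot)$ thus has volume at most $e^{aKm}|E|=\sigma^{-n}|E|$. Its standard Gaussian mass is at most $G_1(\sigma^{-n}|E|)=G_\sigma(|E|)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The lower bounds follow from Lemma~\ref{lem:volume}, since an output with infinite $r$th moment has infinite error.

Let $Q_1,Q_2,\dots$ be dense in $\M_\sigma^r$ and put $f_i(\bmu)=\W_r(\bu_\bmu,\bV\#Q_i)$. Each $f_i^r$ is Borel and $\xi$-integrable, and $e_r=\inf_if_i$. Let $w=(w_1,\dots,w_I)$ be a continuous map from $\pspace$ to the probability simplex. By Lemma~\ref{lem:mixture} below, the triangle inequality and \eqref{eq:convex}, for each $\eps>0$ there is a flow of the required form with
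\begin{equation}\label{eq:mixbound}
\W_r(\bu_\bmu,\bV\phi(\bmu,\bz))\le\Big[\sum_{i\le I}w_i(\bmu)f_i(\bmu)^r\Big]^{1/r}+\frac\eps2\qquad\text{for all }\bmu\in\pspace.
\end{equation}

By dominated convergence, $\int\min_{i\le I}f_i^r\,\xi\to\int e_r^r\,\xi$ as $I\to\infty$. For fixed $I$, let $w^*(\bmu)$ be the vertex of the simplex given by the first minimizing index. Approximate $w^*$ by continuous maps in $L^1$ of the finite measure $\sum_{i\le I}f_i^r\,\xi\,d\bmu$, and project their values onto the simplex. This gives admissible $w$ for which $\int\sum_iw_if_i^r\,\xi$ is arbitrarily close to $\int\min_{i\le I}f_i^r\,\xi$. Now \eqref{eq:mixbound} and Minkowski's inequality prove \eqref{eq:exact}.

In the continuous case, $f_i$ and $e_r$ are continuous, being $1$-Lipschitz functions of the law of $\bu_\bmu$. Finitely many of the open sets $\{f_i<e_r+\eps/2\}$ cover $\pspace$. Apply \eqref{eq:mixbound} with a partition of unity subordinate to this cover.
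\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pod}]
We have $\|\bu-\bV v\|^2=\|\bu-\bV\bV^\top\bu\|^2+\|\bV^\top\bu-v\|^2$. By the gluing lemma, every coupling of $\bV^\top\bu_\bmu$ with $Q$ comes from a coupling of $\bu_\bmu$ with $Q$. Hence
\[
\W_2^2(\bu_\bmu,\bV\#Q)=\E\|\bu_\bmu-\bV\bV^\top\bu_\bmu\|^2+\W_2^2(P_\bmu,Q).
\]
The first term integrates to $\operatorname{tr}\mathbf C-\operatorname{tr}(\bV^\top\mathbf C\bV)$, which is $\sum_{j>n}\lambda_j$ for the POD matrix. Together with Theorem~\ref{thm:exact}, this proves both identities.

The choice $Q=P*\mathcal N(0,\sigma^2\mathbf I_n)$ gives $\dist_2(P,\M_\sigma)^2\le n\sigma^2$. Finally, if $\sigma>0$ and $X$ has its law in $\M_\sigma$, then $\Pr(\|X-v\|\le t)\le\Pr(\sigma\|\bz\|\le t)$ for all $v$ and $t$. So $\E\|X-v\|^2\ge n\sigma^2$, which gives equality for Dirac masses.
\end{proof}

\section{Attainable laws of conditional normalizing flows}\label{app:construction}

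We build networks that act as lookup tables, and use them to move the cells of a grid. The global bounds in the first two lemmas do not depend on the gaps between the sets involved. This is what allows us to control the Gaussian tails.

\begin{lemmaA}\label{lem:table}
Let $C_1,\dots,C_N\subset\R^q$ be pairwise disjoint compact sets and let $v_1,\dots,v_N\in\R^m$. There is a ReLU network $t$ with two hidden layers such that $t=v_i$ on $C_i$ and $\|t\|\le\sum_i\|v_i\|$ on $\R^q$. If the $C_i$ are axis-parallel boxes at mutual $\ell^\infty$ distance at least $\eta$, then $O((q+m)N)$ nonzero weights suffice. These are bounded by the largest of $1$, $1/\eta$, the $\|v_i\|_\infty$ and the moduli of the endpoints of the boxes.
\end{lemmaA}

\begin{proof}
ReLU networks with one hidden layer approximate continuous functions uniformly on compact sets \cite{leshno}. Approximating the function equal to $2$ on $C_i$ and $-1$ on the other sets, we get such a network $g_i$ with $g_i\ge1$ on $C_i$ and $g_i\le0$ on the other sets. Put $t=\sum_iv_i[(g_i)_+-(g_i-1)_+]$. For a box $C_i=\prod_l[a_l,b_l]$ take $g_i(x)=1-\eta^{-1}\sum_l[(a_l-x_l)_++(x_l-b_l)_+]$.
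\end{proof}

Consider a grid with origin $o$, mesh $h$ and cells $\square_k=o+h(k+[0,1)^n)$, $k\in\mathbb Z^n$. Let $\tau(v)$ be the fractional part of $(v_1-o_1)/h$. It depends only on the first half of $v$. A \emph{plan} consists of:
\begin{itemize}
\item pairwise disjoint compact sets $D_1,\dots,D_J\subset\pspace\times[0,1]$, called \emph{channels};
\item $N$ \emph{entries} $e=(j_e,k_e,l_e,I_e)$, with a channel index $j_e$, a source $k_e$ and a destination $l_e$ in $\{-L,\dots,L\}^n$, and a compact interval $I_e\subset[0,1]$.
\end{itemize}
Distinct entries in the same channel must have distinct destinations. If they have the same source, they must also have disjoint intervals. Given $\eta\in(0,\frac12)$, we say that $e$ \emph{serves} $(\bmu,v)$ if
\[
v\in o+h(k_e+[\eta,1-\eta]^n),\qquad\tau(v)\in I_e,\qquad(\bmu,\tau(v))\in D_{j_e}.
\]

\begin{lemmaA}\label{lem:route}
Let $K\ge4$, $c\in\rho(\R)$ and $\Delta=\diag(e^{c\lceil K/2\rceil}\mathbf I_m,e^{c\lfloor K/2\rfloor}\mathbf I_m)$. For every plan and every $\eta$ there is a flow $\phi(\bmu,\bz)=\Psi_\bmu(\Delta\bz)$ in $\F_K$, with $s_k\equiv c$ and two hidden layers in each $t_k$, such that
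\begin{align*}
\Psi_\bmu(v)&=v+h(l_e-k_e)&&\text{whenever $e$ serves }(\bmu,v),\\
\|\Psi_\bmu(v)-v\|&\le\Lambda:=8\sqrt n\,hNJ(2L+1)^2&&\text{for all }(\bmu,v).
\end{align*}
Suppose that $D_j=\pspace_j\times[0,1]$ for boxes $\pspace_j$ at mutual $\ell^\infty$ distance at least $\eta$, and that the intervals required to be disjoint are at distance at least $\eta$. Then $O((n+p)N+nK)$ nonzero weights suffice.
\end{lemmaA}

\begin{proof}
We first construct $\Psi_\bmu$ from four additive layers, that is, layers with $s=0$. Conjugating by $v\mapsto(v-o)/h$, we may take $o=0$ and $h=1$. Write $k=(k',k'')$ for the halves of an index, and put
\[
U=[\eta,1-\eta]^m,\qquad H=2L+1,\qquad y_e=l_e''+Hl_e'+H^2j_e(1,\dots,1).
\]
Expansions in base $H$ with digits in $\{-L,\dots,L\}$ are unique. So $k'+Hk''$ determines $k$, and $y_e$ determines $(j_e,l_e)$ and hence $e$. For each entry prescribe
\[
\begin{array}{ll}
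t_1(y)=Hk_e''&\text{if }y\in k_e''+U,\\[2pt]
t_2(x,\bmu)=y_e-k_e''&\text{if }x\in k_e'+Hk_e''+U,\ \tau(x)\in I_e,\ (\bmu,\tau(x))\in D_{j_e},\\[2pt]
t_3(y)=l_e'-k_e'-Hk_e''&\text{if }y\in y_e+U,\\[2pt]
t_4(x,\bmu)=l_e''-y_e&\text{if }x\in l_e'+U,\ (\bmu,\tau(x))\in D_{j_e}.
\end{array}
\]
All these sets are compact. In lines 2 and 3, distinct entries give disjoint sets. In line 1 the set and the value depend only on $k_e''$, and in line 4 only on $(j_e,l_e')$; distinct values of these labels give disjoint sets. Lemma~\ref{lem:table} therefore applies to each line.

If $e$ serves $(\bmu,v)$, the four layers move the integer part of $v$ along
\[
(k_e',k_e'')\to(k_e'+Hk_e'',k_e'')\to(k_e'+Hk_e'',y_e)\to(l_e',y_e)\to(l_e',l_e''),
\]
and leave its fractional part unchanged. Each table has at most $N$ values, of $\ell^\infty$ norm at most $2JH^2$, which gives the bound $\Lambda$. Under the additional hypotheses, the sets in each table are boxes at mutual distance at least $\eta$.

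Call these layers $S_1,\dots,S_4$, and let $S_k$ be the identity for $k>4$. Let $\Delta_k$ multiply by $e^c$ the half updated by layer $k$, and put $\Theta_k=\Delta_K\cdots\Delta_{k+1}$. Then $\Theta_0=\Delta$ and $\Theta_K=\mathbf I_n$. The map $T_{\bmu,k}=\Theta_k^{-1}S_k\Theta_{k-1}$ is an affine coupling layer with $s_k\equiv c$. Its translation network is that of $S_k$ with the input and output weights rescaled. The composition of these layers is $\Psi_\bmu\circ\Delta$. Each constant $s_k$ needs only $m$ output biases, which completes the weight count.
\end{proof}

\begin{lemmaA}\label{lem:mixture}
Let $K$ be as in Theorem~\ref{thm:exact}. Let $Q_1,\dots,Q_I\in\M_\sigma^r$, let $w$ be a continuous map from $\pspace$ to the probability simplex, and put $Q_\bmu=\sum_iw_i(\bmu)Q_i$. For every $\eps>0$ there is $\phi\in\F_K$, with constant $s_k$ and two hidden layers in each $t_k$, such that $\sup_\bmu\W_r(\phi(\bmu,\bz),Q_\bmu)\le\eps$.
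\end{lemmaA}

\begin{proof}
By \eqref{eq:convex}, we may replace the $Q_i$ by arbitrarily close laws. We first treat $K\ge4$.

For $c\in\rho(\R)$ put $\sigma_c=e^{cK/2}$. If $a<\infty$, dilate $Q_i$ by $\sigma_c/\sigma$. If $a=\infty$, convolve it with $\mathcal N(0,\sigma_c^2\mathbf I_n)$. The result lies in $\M^r_{\sigma_c}$ and tends to $Q_i$ as $c\to-a$. We may therefore assume $\sigma=\sigma_c$. Let $\gamma$ denote both the law and the density of $\Delta\bz$. Since $\det\Delta=\sigma^n$, for each $v>0$ there is an ellipsoid $E$ with $|E|=v$ and $\gamma(E)=G_\sigma(v)$.

\emph{Step 1: approximate discrete majorization.}
Let $\mathcal C=[-R,R)^n$ and take a grid with $o=0$ and $R/h\in\mathbb N$. Let $\mathcal K$ index the cells in $\mathcal C$. For $k\in\mathcal K$ put $g_k=\gamma(\square_k)$ and $q_{ik}=Q_i(\square_k)$, and set
\[
\bar\gamma=\sum_{k\in\mathcal K}g_kh^{-n}\mathbf 1_{\square_k},\qquad\omega=\|\gamma-\bar\gamma\|_{L^1(\R^n)}.
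\]
Let $\mathcal A\subset\mathcal K$ have $\ell$ elements, and let $E$ be the ellipsoid of volume $\ell h^n$. Then
\begin{equation}\label{eq:major}
\sum_{k\in\mathcal A}q_{ik}\le\gamma(E)\le\omega+\sum_{k\in\mathcal K}g_k\frac{|E\cap\square_k|}{h^n}\le\omega+(\text{sum of the $\ell$ largest }g_k),
\end{equation}
because the fractions lie in $[0,1]$ and add up to at most $\ell$.

List the permutations of $\mathcal K$ as $\pi_1,\dots,\pi_J$, and put $g^j_k=g_{\pi_j^{-1}(k)}$. Given $\psi\in[0,1]^{\mathcal K}$, choose $j$ so that $g^j$ is ordered like $\psi$. Apply \eqref{eq:major} to the sets $\{\psi>t\}$ and integrate over $t\in[0,1]$. This gives $\sum_k\psi_k(q_{ik}-g_k^j)\le\omega$. By von Neumann's minimax theorem, a single probability vector $(\beta_{ij})_j$ satisfies $\sum_k\psi_k(q_{ik}-\sum_j\beta_{ij}g^j_k)\le\omega$ for all $\psi$. Put $\beta_j(\bmu)=\sum_iw_i(\bmu)\beta_{ij}$. Averaging over $i$ and maximizing over $\psi$, we obtain
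\begin{equation}\label{eq:defect}
\sum_{k\in\mathcal K}\Big(Q_\bmu(\square_k)-\sum_j\beta_j(\bmu)g^j_k\Big)_+\le\omega\qquad\text{for all }\bmu.
\end{equation}

\emph{Step 2: one map that realizes the mixture.}
Let $b_j=\beta_1+\dots+\beta_j$, with $b_0=0$, and extend each $\pi_j$ by the identity outside $\mathcal K$. Define
\[
F_\bmu(v)=v+h(\pi_j(k)-k)\qquad\text{if }v\in\square_k\text{ and }b_{j-1}(\bmu)\le\tau(v)<b_j(\bmu).
\]
This map sends $\mathcal C$ into itself and fixes the other points. Since $\bar\gamma$ is constant on cells, $F_\bmu\#\bar\gamma$ gives mass $\sum_j\beta_j(\bmu)g_k^j$ to $\square_k$. By \eqref{eq:defect}, the masses $f_k=(F_\bmu\#\gamma)(\square_k)$ therefore satisfy $\sum_{k\in\mathcal K}(Q_\bmu(\square_k)-f_k)_+\le2\omega$.

Couple the mass $\min\{f_k,Q_\bmu(\square_k)\}$ within each cell of $\mathcal C$, and couple the remainders arbitrarily. Each remainder has mass at most $\vartheta=2\omega+\max_iQ_i(\mathcal C^c)$. Hence
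\[
\W_r^r(F_\bmu\#\gamma,Q_\bmu)\le(\sqrt nh)^r+2^r(\sqrt nR)^r\vartheta+2^{r-1}\int_{\mathcal C^c}\|v\|^r\,d\Big(\gamma+\sum_iQ_i\Big).
\]
As $h\to0$ we have $\omega\to\gamma(\mathcal C^c)$. Since $\|v\|\ge R$ on $\mathcal C^c$, the limit of the right side is at most the last integral times a constant depending on $n$ and $r$. Choosing $R$ large and then $h$ small, we get $\W_r(F_\bmu\#\gamma,Q_\bmu)\le\eps/2$ for all $\bmu$. This fixes $R$, $h$ and $J$.

\emph{Step 3: realization by a flow.}
Let $L\ge R/h$. Take the channels
\[
D_j=\{(\bmu,\tau):b_{j-1}(\bmu)+\eta\le\tau\le b_j(\bmu)-\eta\},
\]
which are compact and disjoint, and the entries $(j,k,\pi_j(k),[0,1])$ for $j\le J$ and $k\in\{-L,\dots,L\}^n$. The map $\Psi_\bmu$ of Lemma~\ref{lem:route} equals $F_\bmu$ at all served points. For each $\bmu$, the unserved points fill a fraction at most $2(n+J)\eta$ of each source cell. Thus
\[
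\int\|\Psi_\bmu-F_\bmu\|^rd\gamma\le(\Lambda+2\sqrt nR)^r\Big[\gamma\{\|v\|_\infty\ge Lh\}+2(n+J)\eta\,\|\gamma\|_\infty\big((2L+1)h\big)^n\Big].
\]
Here $\Lambda$ is polynomial in $L$ and independent of $\eta$, while the first term in brackets has Gaussian decay in $L$. Choosing $L$ large and then $\eta$ small makes the right side at most $(\eps/2)^r$. This proves the lemma for $K\ge4$.

\emph{Step 4: two or three layers when $a=\infty$.}
We may assume that all $Q_i$ are supported on points $(x_j,y_j)$, $j\le J$, with distinct $x_j$ and distinct $y_j$. Let $b_j(\bmu)$ be the cumulative masses of $Q_\bmu$, and let $\Phi$ be the standard normal distribution function. Let $y^{(1)}$ denote the first coordinate of $y$. For $\bz=(x,y)$, the index $j$ defined by $b_{j-1}(\bmu)\le\Phi(y^{(1)})<b_j(\bmu)$ gives a point $(x_j,y_j)$ with law $Q_\bmu$.

For $K=2$, use Lemma~\ref{lem:table} to make $t_1=x_j$ on
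\[
\{(y,\bmu):\|y\|\le1/\eta,\ b_{j-1}(\bmu)+\eta\le\Phi(y^{(1)})\le b_j(\bmu)-\eta\},
\]
and $t_2=y_j$ on fixed disjoint closed balls around the $x_j$. Let $s_1=s_2\equiv c$. Then $\phi(\bmu,\bz)-e^c\bz$ is bounded independently of $\eta$ and $c$. It equals $(x_j,y_j)$ outside an event whose probability tends to zero, uniformly in $\bmu$, as $\eta\to0$ and $c\to-\infty$. This proves the claim. For $K=3$, let the first layer be a fixed scaling and use the same construction in layers 2 and 3, with the halves exchanged.
\end{proof}

\section{Proofs of Section~\ref{sec:quant}}\label{app:quant}

\begin{proof}[Proof of Theorem~\ref{thm:depth}]
(i) Take independent $X\sim P$, $Y$ uniform on $B(0,1)$, and $\chi>0$ with $\chi^2$ chi-squared with $n+2$ degrees of freedom. The density of $\chi Y$ at $v$ is proportional to $\int_{\|v\|}^\infty te^{-t^2/2}dt$, so $\chi Y$ is standard Gaussian. It follows that
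\[
G_\sigma(|E|)=\E\min\{1,|E|/|B(0,\sigma\chi)|\}.
\]
Put $\varrho=(A^{1/n}\sigma\chi)^\kappa$ and let $Q$ be the law of $X+\varrho Y$. Given $\chi$, the density of this vector at $v$ is
\[
\frac{P(B(v,\varrho))}{|B(0,\varrho)|}\le\frac{A\varrho^{d-n}}{|B(0,1)|}=\frac1{|B(0,\sigma\chi)|}.
\]
Averaging over $\chi$ gives $Q(E)\le G_\sigma(|E|)$, so $Q\in\M_\sigma$. Since $\kappa\le n$,
\[
(\E\chi^{2\kappa})^{1/\kappa}\le(\E\chi^{2n})^{1/n}=[(n+2)(n+4)\cdots(3n)]^{1/n}\le3n.
\]
Therefore $\W_2^2(P,Q)\le\E\varrho^2\le(A^{1/n}\sqrt{3n}\,\sigma)^{2\kappa}$.

(ii) Let $t$ be the minimum in the statement, and let $E$ be the $t$-neighborhood of the support of $P$. It is covered by at most $At^{-d}$ balls of radius $2t$, so $|E|\le2^nAt^{n-d}|B(0,1)|\le|B(0,\sigma\sqrt n/2)|$. Bounding the Gaussian density by its maximum and using $|B(0,1)|=\pi^m/m!$, we get
\[
Q(E)\le\Pr(\|\bz\|\le\sqrt n/2)\le\frac{(m/4)^m}{m!}\le\frac14.
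\]
The last bound holds at $m=1$, and consecutive terms have ratio $(1+1/m)^m/4<1$. Every coupling thus moves mass at least $3/4$ by at least $t$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:depth}]
Note that $e^{-aK_d(\eps)/2}=\eps^{1/\kappa}/\sqrt n$. In the first case, Theorem~\ref{thm:depth}(i) gives $\dist_2(P_\bmu,\M_\sigma)\le(\sqrt3/2)^\kappa\eps<\eps$, and Corollary~\ref{cor:pod} applies. In the second case, Lemma~\ref{lem:volume}, Theorem~\ref{thm:depth}(ii) and $\eps<\frac12$ give $\frac14A^{-1/n}\sqrt n\,\sigma\le(2\eps)^{1/\kappa}\le2\eps^{1/\kappa}$. Take logarithms.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}(i)]
Constants depend only on $a,A,d,p,\alpha$. With $C_1\ge1$ to be chosen, put
\[
\delta=\frac\eps4,\qquad h=\frac{\delta}{10\sqrt n},\qquad b=\max\{1,\lfloor(A\delta^{d_0})^{-1/n}\rfloor\},\qquad R=\sqrt{C_1\log(n/\eps)},\qquad\varsigma=\frac{bh}{2R}.
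\]
Then $\frac12(A\delta^{d_0})^{-1/n}\le b\le1/\delta$ and $\varsigma<1$. Use the grid of mesh $h$ whose origin is the lower corner of $\mathcal B=[-bh/2,bh/2)^n$. This block consists of $b^n$ cells.

\emph{Step 1: the scale.}
The lower bound on $b$ gives
\[
\log(1/\varsigma)\le\tfrac a2K_{d_0}(\eps)+\tfrac12\log\log(n/\eps)+\log(160A\sqrt{C_1}).
\]
If $C$ is large enough in terms of $C_1$, the hypothesis on $K$ thus implies $K\ge4$ and $a\lfloor K/2\rfloor\ge\log(1/\varsigma)+a$. So $c=\log\varsigma/\lfloor K/2\rfloor$ lies in $(-a,0)$. The bias that produces $c$ has modulus at most $\frac12\log(1+\frac2a\log\frac1\varsigma)$.

The coordinates of $Z=\Delta\bz$ have standard deviations in $[e^{-a}\varsigma,\varsigma]$, and $\Pr(Z\notin\mathcal B)\le2ne^{-R^2/2}$. Let $Z'$ have the law of $Z$ conditioned on $\mathcal B$, coupled so that $Z'=Z$ whenever $Z\in\mathcal B$.

\emph{Step 2: quantization.}
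Split $\pspace$ into $J\le C\eps^{-p/\alpha}$ equal cubes with centers $\bmu_j$, so that $\W_2(P_\bmu,P_{\bmu_j})\le\delta$ on cube $j$. Fix $j$, and choose a maximal set of points $v_i$ in the support of $P_{\bmu_j}$ at mutual distances at least $\delta$. By $(C_d)$ there are at most $M=A(3/\delta)^d$ of them.

Projection onto a nearest $v_i$ moves each point of the support by at most $\delta$. By $(F_{d_0})$, it gives $v_i$ a mass $\nu_i\le\min\{1,A\delta^{d_0}\}\le b^{-n}$. Reserve for $v_i$ the cell containing it and the next three cells along the first axis. Their points are within $4\sqrt nh<\delta/2$ of $v_i$, so no cell is reserved twice.

\emph{Step 3: four slabs per point.}
The masses that $Z'$ gives to the $b^n$ cells can be divided into $b^n$ groups of mass $b^{-n}$, each made of portions of at most two cells. This is the alias decomposition \cite{walker}. To obtain it, take all of a lightest cell, complete the group from a heaviest of the other cells, and continue by induction.

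Lay the portions along $[0,1]$, group after group. Cut $[0,1]$ also into consecutive intervals of lengths $\nu_i$. Since $\nu_i\le b^{-n}$, each interval overlaps at most two groups, and hence at most four portions. Cut each cell into slabs $\{\tau\in I\}$ whose $Z'$-masses are the lengths of the overlaps belonging to that cell. We obtain a partition of $\mathcal B$ in which $v_i$ owns at most four slabs, of total mass $\nu_i$.

Let $F_j$ translate these slabs, by grid vectors, into distinct cells reserved for $v_i$. For $\bmu$ in cube $j$,
\begin{equation}\label{eq:ideal}
\W_2(P_\bmu,F_j(Z'))\le\delta+\delta+\delta/2.
\end{equation}

\emph{Step 4: the flow.}
Let $\pspace_j$ be cube $j$ with each face moved inwards by $\eta$, and put $D_j=\pspace_j\times[0,1]$. Give each slab an entry, with its interval closed and shortened by $\eta$ at both ends. Discard empty intervals. This is a plan with $N\le4JM\le C\eps^{-d-p/\alpha}$ and $L\le C\sqrt n/\eps$. Lemma~\ref{lem:route} gives a flow with the stated number of weights.

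Draw $\bmu$ from $\xi$, independently of $(Z,Z')$, and let $j$ index its cube. If $(\bmu,Z)$ is served, then $\Psi_\bmu(Z)=F_j(Z')$. Otherwise $Z\notin\mathcal B$, or $\bmu\notin\pspace_j$, or $Z$ is within $\eta h$ of one of at most $n(b+1)+8M$ hyperplanes bounding the cells and slabs. Each hyperplane is orthogonal to an axis, and $h/\varsigma\le2R$. Hence
\[
\Pr(\text{unserved})\le2ne^{-R^2/2}+2pAJ\eta+4e^aR\,\big(n(b+1)+8M\big)\eta.
\]
In all cases $\|\Psi_\bmu(Z)-F_j(Z')\|\le\|Z\|+\Lambda+A+1$. The $L^4$ norm of this bound is at most $(n/\eps)^{C_2}$, with $C_2$ independent of $C_1$ and $\eta$. By H\"older's inequality,
\[
\big(\E\|\Psi_\bmu(Z)-F_j(Z')\|^2\big)^{1/2}\le(n/\eps)^{C_2}\Pr(\text{unserved})^{1/4}.
\]
Choose $C_1$ large, and then $\eta=(\eps/n)^{C_3}$ with $C_3$ large, so that this is at most $\delta$. With \eqref{eq:ideal}, we get $\Lat_2(\phi)\le4\delta=\eps$.

Finally, $L$, $J$, $1/\eta$, $1/h$ and $1/\varsigma$ are polynomially bounded in $n/\eps$, and the diagonal entries of the $\Theta_k$ lie in $[e^{-a}\varsigma,1]$. The constructions in Lemmas~\ref{lem:table} and~\ref{lem:route} therefore give weights bounded by $(n/\eps)^C$.
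\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}(ii)]
Constants may now depend on $a,n,d,p,\alpha,\beta$.

\emph{Step 1: many separated families.}
For an integer $q\ge8$, cut $[0,1]^d$ into cubes of side $1/q$ and $\pspace$ into cubes of side $1/\lceil q^{1/\alpha}\rceil$. This gives $N\asymp q^{d+p/\alpha}$ product boxes $X_i\times Y_i$. Put
\[
\psi_i(\theta,\bmu)=\min\{\dist(\theta,\partial X_i),\dist(\bmu,\partial Y_i)^\alpha\}
\]
on box $i$, and $\psi_i=0$ elsewhere on $\R^d\times\pspace$. Then $\psi_i\ge1/(8q)$ on a fraction $2^{-d-p}$ of its box.

For $w\in\{0,1\}^N$, the function $g_w=\sum_iw_i\psi_i$ is $1$-Lipschitz in $\theta$ and $\alpha$-H\"older with constant $1$ in $\bmu$. Let $\theta$ be uniform on $[0,1]^d$ and put $\bu^w_\bmu=(\theta,g_w(\theta,\bmu),0,\dots,0)$. These families satisfy (H) with $d_0=d$, for every orthogonal $\bV$, once $A$ is large in terms of $d$.

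By the Varshamov--Gilbert bound \cite[Lemma 2.9]{tsybakov}, there are at least $2^{N/8}$ vectors $w$ that differ pairwise in at least $N/8$ places. For two of them, test against the $\sqrt2$-Lipschitz function $v\mapsto|v_{d+1}-g_w(v_1,\dots,v_d,\bmu)|$. This gives
\[
\int_\pspace\W_1(\bu^w_\bmu,\bu^{w'}_\bmu)\,d\bmu\ge\frac{\|g_w-g_{w'}\|_{L^1}}{\sqrt2}\ge\frac{c_0}q,\qquad c_0=\frac{2^{-d-p}}{64\sqrt2}.
\]
Take $q=\lfloor c_0/(5\eps)\rfloor$. The families are then $5\eps$-separated, and $N\asymp\eps^{-d-p/\alpha}$.

\emph{Step 2: counting surrogates.}
Suppose that each family has an admissible surrogate with error at most $\eps$ and at most $S$ nonzero weights. We show that $S\ge cN/\log^3(1/\eps)$, and may assume $1\le S\le N$. After deleting neurons with no nonzero outgoing weight, every hidden layer has width at most $S$. Round the weights and the entries of $\bV$ towards zero to multiples of $\zeta\in(0,1)$.

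The conditioners have bounded depth, and their widths and weights are polynomially bounded in $1/\eps$. So there is $\Gamma=\eps^{-C}$ such that each conditioner, rounded or not, is $\Gamma$-Lipschitz and bounded by $\Gamma(1+\|v\|)$ at the state $v$, and rounding changes it by at most $\Gamma\zeta(1+\|v\|)$. Let $v_k$ and $\tilde v_k$ be the states of the original and rounded flows after $k$ layers. Since the components of $s_k$ lie in $[-a,a]$, after enlarging $\Gamma$ we have
\[
1+\|v_k\|\le\Gamma^k(1+\|\bz\|),\qquad\|v_k-\tilde v_k\|\le\Gamma(1+\|v_{k-1}\|)^2\big(\|v_{k-1}-\tilde v_{k-1}\|+\zeta\big).
\]
Hence $\|v_K-\tilde v_K\|\le K\zeta\,\Gamma^{2K^2}(1+\|\bz\|)^{2K}$. As $K\le\beta\log(1/\eps)$, the expectation is at most $\zeta\exp(C\log^3(1/\eps))$. The effect of rounding $\bV$ obeys a bound of the same form.

Taking $\zeta=\exp(-C'\log^3(1/\eps))$ with $C'$ large, each rounded surrogate is within $2\eps$ of its family. Different families therefore have different rounded surrogates. Pad all hidden layers to width $S$. A rounded surrogate is specified by $K$, the depths of its conditioners, the positions and values of at most $S$ weights, and $n^2$ matrix entries. There are at most $\exp(CS\log^3(1/\eps))$ such choices. Comparing this with $2^{N/8}$ gives the claim.
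\end{proof}

\end{document}
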